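\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\E{\mathbf E}\def\P{\mathbf P}\def\bR{\mathbb R}\def\bT{\mathbb T}
\def\G{\Gamma}\def\g{\gamma}\def\eps{\varepsilon}\def\CB{\mathcal B}
\def\Im{\operatorname{Im}}\def\Re{\operatorname{Re}}

\begin{document}
\title{A Mobility Edge for Random Matrices of the Ihara Zeta Function of Sparse Random Graphs\footnote{{\bf MSC:} 05C80, 47B80, 60B20, 82B44}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the matrix $H(u)=(1-u^2)I+u^2D-uA$ of Ihara's determinant formula on the Galton--Watson tree that is the local limit of a sparse random graph. We assume that there are no leaves, that vertices of degree two are absent or sufficiently rare, and that the offspring law, of mean $m$, has an exponential moment and charges some integer larger than $m^2$. This covers the 2-core of the Erd\H os--R\'enyi graph of large fixed mean degree, and also some graphs with degrees 3 and 6 only. For $u$ slightly below $1/m$ we prove that an interval at the bottom of the spectrum contains exactly one mobility edge: the spectrum is pure point below it and purely absolutely continuous above it. The only disorder is the graph itself. We find the asymptotic position of the edge, which reaches zero at $u=1/m$. For the Erd\H os--R\'enyi graph this value is the limit of the first pole of the zeta function.
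\end{abstract}

\section{Ihara zeta function, random graphs and localization}

For a finite graph $G=(V,\mathcal E)$ and small $|u|$, the Ihara zeta function (IZF) is the Euler product
$$
Z_G(u)=\prod_{[C]}\big(1-u^{|C|}\big)^{-1}
\eqno(1.1)
$$
over the classes of primitive non-backtracking cycles of $G$. By the theorem of Ihara and Bass \cite{I,Ba},
$$
Z_G(u)^{-1}=(1-u^2)^{|\mathcal E|-|V|}\det H_G(u),\qquad H_G(u)=(1-u^2)I+u^2D-uA,
\eqno(1.2)
$$
where $A$ is the adjacency matrix and $D$ is the diagonal matrix of degrees.

Khorunzhiy \cite{Kh1} proposed to treat $H_G(u)$ as a random matrix ensemble. For the Erd\H os--R\'enyi graph $G(n,\rho/n)$ with slowly growing $\rho$ and $u=v/\sqrt\rho$ he obtained a shifted semicircle law. He pointed out that the study of $Z_G$ calls for finer information near the eigenvalue $0$, where the logarithm of (1.2) is singular. Much has since been learned about the poles of $Z_G$ \cite{BLM,WW,Kh2,Mc}, and about the negative outliers of $H_G(u)$, also known as the Bethe Hessian \cite{SKZ,SZ,DM}. Here we keep the mean degree fixed and ask whether the states near $0$ are localized or extended.

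A \emph{mobility edge} is an energy that separates pure point from absolutely continuous spectrum. For the Anderson model on a regular tree it was predicted in \cite{AAT}. Both phases exist \cite{AM,Kl}, and Aizenman and Warzel \cite{AW} found nearly complementary criteria for them. These criteria do not show that the phases meet at a single energy. That was proved by Aggarwal and Lopatto \cite{AL} for trees of large degree with a regular random potential, after related work on L\'evy matrices \cite{ABL}.

When the graph is the only source of disorder, a mobility edge is known for Erd\H os--R\'enyi graphs whose mean degree grows at a logarithmic scale \cite{ADK}. At bounded mean degree there are results on the presence of absolutely continuous spectrum \cite{Ke,Bo,AB}, on its absence \cite{BO}, and on the threshold for its emergence \cite{X}. We know of no earlier proof of a mobility edge in this setting.

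Let $(p_k)$ be an offspring law with generating function $f(s)=\sum_kp_ks^k$ and mean $m=f'(1)$. We assume that
$$
p_0=0,\qquad p_1\le(2m)^{-K},
\eqno(1.3)
$$
$$
f(s)<\infty\ \hbox{ for some } s>1,\qquad p_k>0\ \hbox{ for some } k>m^2.
\eqno(1.4)
$$
Here $K$ is a large absolute constant fixed in Section 2.2. In particular $m\ge1.99$. Let $\bT$ be the tree whose root $o$ has $k+1$ children with probability proportional to $p_k/(k+1)$, and whose other vertices reproduce independently with law $(p_k)$. It is the local limit of random graphs with the corresponding degree distribution \cite{Ho}. The assumptions hold for:
\begin{itemize}
\item the 2-core of $G(n,\rho/n)$, for every sufficiently large fixed $\rho$. The 2-core is the part of the graph on which (1.1) depends;
\item the $k$-core of $G(n,\rho/n)$ for $k\ge3$ and every $\rho$ above its threshold;
\item random graphs with degrees 3 and 6, where the proportion of degree 6 lies in $(0,0.04]$.
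\end{itemize}

Our main result is that for $u$ slightly below $1/m$, the operator $H(u)$ on $\bT$ has exactly one mobility edge in an interval $(0,E_0)$ at the bottom of its spectrum.

The proof starts from a feature of (1.2) noted in \cite{SKZ}: at zero energy the cavity equations have a constant solution, however irregular the graph is. We show that the deviation from this solution has a smooth law, although the degrees are discrete. The phase is then decided by the spectral radius of a transfer operator. Its two leading eigenvalues almost coincide, so first order perturbation theory does not show that the radius crosses 1 only once. We obtain this from the convexity of a $2\times2$ determinant. The theorem is stated and proved in Section 2. Section 3 returns to the IZF and to finite graphs.

\section{Spectral type of $H(u)$ near its lower edge}

Let $H=H(u)$ be the operator (1.2) on $\ell^2(\bT)$. We write $\mu_v$ for its spectral measure at a vertex $v$, and $|v|$ for the distance from $v$ to the root.

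\medskip
{\bf Theorem 1.} {\it Assume (1.3) and (1.4). There are $E_0,\delta>0$ such that for every $u$ with $|u-1/m|<\delta$ there is a non-random $E_c(u)\in[0,E_0)$ with the following properties.

(i) Almost surely $H\ge0$ and the spectrum of $H$ contains $[0,E_0]$. The measure $\E\mu_o$ has a continuous positive density on $(0,E_0)$.

(ii) Almost surely the spectrum in $(0,E_c)$ is pure point. The corresponding subspace is spanned by eigenfunctions $\psi$ for which $\sum_{|v|=n}|\psi(v)|$ decays exponentially in $n$.

(iii) Almost surely the spectrum in $(E_c,E_0)$ is purely absolutely continuous.

We have $E_c(u)>0$ if and only if $u<1/m$, and
$$
E_c(u)=\left(\frac{(m-1)(m^2-1)}{m^2(m-1)+f''(1)}+o(1)\right)(1-mu),\qquad u\uparrow1/m.
\eqno(2.1)
$$}

The proof occupies the rest of this section. Constants $c,C$ may depend on $(p_k)$. We decrease $E_0$ and $\delta$ finitely many times.

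\subsection{Green functions}

The operator $H$ is almost surely essentially self-adjoint on finitely supported functions. To see this, choose $\kappa$ with $\sum_{k>\kappa}kp_k<1$. Start from the ball of radius $n$, and repeatedly add all children of any included vertex that has more than $\kappa$ children. The process is subcritical, so it ends with a finite set $B_n$. If $\psi\in\ell^2$ and $H\psi=\pm i\psi$, summation by parts gives $\sum_{B_n}|\psi|^2\le\kappa\sum_{|v|\ge n}|\psi(v)|^2$. Hence $\psi=0$.

Positivity follows from the identity
$$
\langle\psi,H\psi\rangle=(1-u^2)|\psi(o)|^2+\sum_{v\ne o}|\psi(v)-u\psi(v^-)|^2,
$$
where $v^-$ is the parent of $v$.

For $v\neq o$, let $H_v$ be the restriction of $H$ to the subtree rooted at $v$. Put $\G_v(z)=(H_v-z)^{-1}(v,v)$ for $z=E+i\eta$, $\eta>0$. If $v$ has $N$ children, with values $\G_1,\dots,\G_N$, then
$$
\G_v^{-1}=1-z-u^2\sum_{i=1}^N(\G_i-1),\qquad
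\Im\G_v=|\G_v|^2\Big(\eta+u^2\sum_{i=1}^N\Im\G_i\Big).
\eqno(2.2)
$$
Along a descending path $v_0,\dots,v_n$ put $\g_k=u\G_{v_k}$. Then
$$
u\,(H_{v_0}-z)^{-1}(v_0,v_n)=\g_0\g_1\cdots\g_n.
\eqno(2.3)
$$
Call $E$ \emph{generic} if almost surely $\G_v(E+i0)$ exists and is finite and non-zero. By Fubini's theorem, almost every $E$ is generic.

For $E>0$ write $z=E(1+i\sigma)$ and $\G=1+Ex$. Then (2.2) becomes
$$
x=\frac r{1-Er},\qquad r=1+i\sigma+u^2\sum_{i=1}^Nx_i.
\eqno(2.4)
$$
As an equation for a law on the closed upper half-plane, this makes sense for all $\omega=(E,\sigma,u)$ with $\sigma\ge0$ near $\omega_0=(0,0,1/m)$. We shall also use it for $E\le0$.

\subsection{The law of the Green function}

We use a transform in two real variables, following the treatment of the Anderson model in \cite{AK,Kl}. There the regularity comes from a random potential or from the free Green function. Here it has to come from the branching.

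For a complex random variable $x$, put $\tilde x=\Re x+\mathsf C\,\Im x$, where $\mathsf C$ is an independent standard Cauchy variable. If $\Im x\ge0$, the \emph{transform} of $x$ is
$$
\zeta(t)=\E e^{itx}=\E e^{it\tilde x},\qquad t\ge0.
$$
We identify functions of $t\geq0$ with radial functions of $\varphi\in\bR^2$ through $t=|\varphi|^2$. A prime on such a function means $d/dt$. For an integer $s\ge2$ put
$$
|h|_s=\|\nabla^sh\|_{L^2(\bR^2)}+\big\||\varphi|^sh\big\|_{L^2(\bR^2)},\qquad
\|h\|_s=|h|_s+|h'|_s,
$$
and let $\CB^s$ be the space with norm $\|\cdot\|_s$. The norm $|h|_s$ controls $\|\varphi^\alpha\partial^\beta h\|_2$ for $|\alpha|+|\beta|\le s$. The space $\CB^s$ is an algebra in which the spectral radius is the supremum norm, and $\CB^{s+1}$ embeds compactly in $\CB^s$. Fix $J=300$.

\medskip
{\bf Lemma 1.} {\it For $\omega$ near $\omega_0$ there is $\zeta_\omega\in\CB^{4J}$, continuous in $\omega$, with the following properties.

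(a) If $E,\sigma>0$, then $\zeta_\omega$ is the transform of $(\G_v(z)-1)/E$.

(b) If $\sigma=0$, then $\zeta_\omega$ is the transform of a real solution of (2.4). For $E\le0$, each moment of this solution is bounded uniformly in $\omega$.

(c) The map $E\mapsto\zeta_{(E,0,u)}\in\CB^{2J}$ has $J$ continuous derivatives, bounded uniformly in $u$.}

\medskip
{\it Proof. Step 1: the recursion for transforms.}
If the $x_i$ have transform $\zeta$, then $r$ has transform
$$
\Psi\zeta(t)=e^{(i-\sigma)t}f(\zeta(u^2t)).
$$
By (1.4), $\Psi$ is analytic on $\CB^s$ near any $\zeta$ with $\sup|\zeta|\le1$. The dilation and the multiplication by $e^{(i-\sigma)t}$ are uniformly bounded and strongly continuous in $\omega$.

Put $P_E=e^{-iE\Delta/4}$ and $U_Eh=P_E(h+iEh')$. From $\nabla h=2\varphi h'$ and $P_E\varphi=(\varphi-iE\nabla/2)P_E$ we get $(U_Eh)'=P_Eh'$. So $U_E$ is a strongly continuous group on $\CB^s$, of norm $1+O(|E|)$. Its generator $-it\partial_t^2$ is bounded from $\CB^{s+2}$ to $\CB^s$, and $U_E$ preserves the value at $t=0$.

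The Gaussian integral gives
$$
P_E\big[(1-Er)e^{irt}\big]=e^{itr/(1-Er)}.
$$
An integration by parts in $t$ shows that $re^{irt}$ is bounded as a tempered distribution, uniformly for $\Im r\ge0$. We may therefore average over $r$. Thus one step of (2.4) acts on transforms by $\Phi_\omega=U_E\Psi$.

\smallskip
{\it Step 2: the solution at $\omega_0$.}
At $\omega_0$, equation (2.4) is solved by $X=\sum_nu^{2n}Z_n$, where $Z_n$ is the size of generation $n$. Since $\|Z_n\|_{L^p}\le C_pm^n$ and $mu^2<1$, all moments of $X$ are finite. It is not constant, because $N$ is not.

The transform $\zeta_0$ of $X$ satisfies $|\zeta_0(t)|\le f(|\zeta_0(u^2t)|)$. If $|\zeta_0(t)|=1$ for some $t>0$, the same would hold at all the points $u^{2j}t$, and $X$ would be constant. So $|\zeta_0|<1$ on $(0,\infty)$. Iterating the inequality and using $f'(0)=p_1<u^K$ gives $\zeta_0(t)=O(t^{-K/2})$. All derivatives of $\zeta_0$ are bounded, so by interpolation they are $O(t^{-K/4})$. Hence $\zeta_0\in\CB^{4J}$ if $K\ge16J$.

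\smallskip
{\it Step 3: contraction.}
Let $5\le s\le4J$. The derivative of $\Phi_\omega$ at $\zeta$ is
$$
Lh=U_E\big[(p_1e^{(i-\sigma)t}+a)\,h(u^2t)\big],\qquad
a=e^{(i-\sigma)t}\big(f'(\zeta(u^2t))-p_1\big).
$$
We claim that for $(\omega,\zeta)$ near $(\omega_0,\zeta_0)$,
$$
\|Lh\|_s\le\tfrac12\|h\|_s+C\|h\|_{s-1}.
\eqno(2.5)
$$
The term with $p_1$ has norm at most $C_sp_1(2m)^{s+1}$, where $C_s$ depends only on $s$. We fix $K$ so large that this is at most $1/8$ for all $s\le4J$.

At the cost of an error $o(1)\|h\|_s$, we may replace $a$ by its value $a_0$ at $(\omega_0,\zeta_0)$. This function decays with all its derivatives, and $|a_0|\le m$. In the Leibniz formula for $a_0h(u^2t)$ and $u^2a_0h'(u^2t)$, the terms in which all $s$ derivatives fall on $h$ or $h'$ contribute at most $mu^{s-1}\|h\|_s\le\|h\|_s/7$. All other terms, including the weighted norms, are $O(\|h\|_{s-1})$. The same holds for $a_0'h(u^2t)$, because $\nabla h=2\varphi h'$. This proves (2.5).

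Let $L_0$ be the derivative at $(\omega_0,\zeta_0)$, restricted to $\{h(0)=0\}$. By (2.5) and the compact embedding, its essential spectral radius is at most $1/2$ \cite{He}. Since $|L_0^nh(t)|\le m^nu^{2n}t\sup|h'|$, its eigenvalues have modulus at most $1/m$. Hence $\|L_0^n\|\to0$.

For operators $L_1,\dots,L_n$ of the above form, (2.5) gives
$$
\|L_n\cdots L_1h\|_s\le2^{-n}\|h\|_s+C\sum_{k<n}2^{k+1-n}\|L_k\cdots L_1h\|_{s-1}.
$$
As the parameters tend to $(\omega_0,\zeta_0)$, the product $L_k\cdots L_1$ tends to $L_0^k$ strongly on $\CB^{s-1}$, hence in norm from $\CB^s$ to $\CB^{s-1}$. So for a large fixed $n$ and nearby parameters, all these $n$-fold products have norm at most $1/2$ on $\{h(0)=0\}$.

Consequently $\Phi_\omega^n$ is a contraction of a small ball around $\zeta_0$ in $\{\zeta(0)=1\}$. The iterates $\Phi_\omega^j\zeta_0$ converge to a fixed point $\zeta_\omega$ of $\Phi_\omega$. It is continuous in $\omega$ and does not depend on $s$. At this fixed point, $(1-L)^{-1}$ is uniformly bounded on $\{h(0)=0\}$ in each $\CB^s$.

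\smallskip
{\it Step 4: the three properties.}
For $E,\sigma>0$, the iterate $\Phi_\omega^j\zeta_0$ comes from the Green function of the tree cut at depth $j$ with real boundary conditions. Essential self-adjointness gives strong resolvent convergence as $j\to\infty$, and (a) follows.

For $\sigma=0$ the iterates are transforms of real laws, and so is their limit. If also $E\le0$, then $0\le x\le r$ at each step. Comparison with the linear recursion bounds the moments, which proves (b).

Taking difference quotients in $\zeta=U_E\Psi\zeta$ gives $\partial_E\zeta=(1-L)^{-1}(-it\zeta'')$ in $\CB^{4J-2}$. This identity can be differentiated again in the same way. Each differentiation lowers $s$ by two, which proves (c). $\Box$

\medskip
By Fourier inversion, $\tilde x$ and $\tilde r$ have densities that are continuous in $(\omega,y)$ and bounded by $C/(1+|y|)$. For generic $E>0$, continuity in $\sigma$ shows that the boundary value $x(E+i0)$ has transform $\zeta_{(E,0,u)}$.

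Let $S$ be the sum of $N^*$ independent copies of the real solution in (b), where $\P(N^*=k-1)=kp_k/m$. It describes the branches attached to one vertex of a path. We have
$$
m\,\P(S\in dy)=p_1\delta_0(dy)+w_E(y)\,dy,
$$
where $w_E$ has transform $f'(\zeta_\omega)-p_1$. The $L^1$ norm of a function is controlled by the $H^1$ norm of its Fourier transform. So $E\mapsto w_E\in L^1(\bR)$ has $J$ bounded derivatives.

\medskip
{\bf Lemma 2.} {\it Let $0<E<E_0$. The density of the real solution is positive off a countable set, and $w_E$ is continuous and positive everywhere. For $R\ge1$,
$$
\int_{|y|>R}w_E(y)\,dy\le C(E^J+R^{-4J}).
\eqno(2.6)
$$}

{\it Proof.} For $E\le0$ the integral in (2.6) is $O(R^{-4J})$ by Lemma 1(b). Its $J$-th finite difference at the points $E,0,-E,\dots,-(J-1)E$ is $O(E^J)$. This gives (2.6).

Let $O$ be the open set where the density of the real solution is positive. If $p_k>0$ and $x_1,\dots,x_k\in O$, then the value $x$ in (2.4) lies in $O$ whenever it is finite. Let $g_k$ be the M\"obius map obtained from (2.4) by putting $x_1=\dots=x_k$. Fix $k>m^2$ with $p_k>0$.

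At $\omega_0$ we have $g_k(y)=1+ku^2y$. Take $y_0\in O$, so that $y_0>0$. For large $j$, the averages of $k^j$ points of $O$ cover $[y_0,g_k^2(y_0)]$. Applying the recursion $j$ times, we find that $O$ contains $[\alpha,g_k^2(\alpha)]$ with $\alpha=g_k^j(y_0)$. By continuity, $O\supset[\alpha,g_k(\alpha)]$ for all nearby parameters.

Now let $E>0$. The fixed points of $g_k$ solve
$$
Eku^2y^2+(ku^2-1+E)y+1=0.
$$
Since $ku^2>1$, none of them lies in $[0,\infty]$. Hence the forward images of $[\alpha,g_k(\alpha)]$ cover $[\alpha,\infty]$.

Choose $l\le m$ with $p_l>0$. The same equation shows that $g_l$ has a repelling fixed point of order $1/E$, which lies in $(\alpha,\infty)$. The images under $g_l$ of a neighbourhood of this point cover the projective line except for one point. Only the forward orbits of $\infty$ are lost in these steps, so $\bR\setminus O$ is countable. A sum of two or more copies of the solution then has an everywhere positive density. Since $k-1\ge2$, we get $w_E>0$. $\Box$

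\subsection{The transfer operator}

Along a path, (2.2) reads $\g_k=1/(V_k-\g_{k+1})$. For the real solution, the $V_k$ are independent copies of $V(S)$, where
$$
V(y)=u+u^{-1}-E(u^{-1}+uy).
$$
Put
$$
R_V=\begin{pmatrix}V&-1\\1&0\end{pmatrix},\qquad M_n=R_{V_0}\cdots R_{V_{n-1}},\qquad
a_n(E)=m^n\,\E\|M_n\|^{-1}.
$$
The recursion gives
$$
M_n\binom1{\g_n}=(\g_0\cdots\g_{n-1})^{-1}\binom1{\g_0}.
\eqno(2.7)
$$

\medskip
{\bf Lemma 3.} {\it There is $E_c(u)\in[0,E_0)$ such that $a_n(E)$ decays exponentially for $0<E<E_c$, and $a_n(E)$ is unbounded for all $E\in(E_c,E_0)$ with at most one exception. It is positive exactly when $u<1/m$, and it satisfies (2.1).}

\medskip
{\it Proof.} On $L^2(\bR)$ consider the unitary operators
$$
(\pi_Vh)(\g)=|V-\g|^{-1}h\big(1/(V-\g)\big),
$$
and put
$$
T_1=p_1\pi_{V(0)},\qquad T_2=\int\pi_{V(y)}w_E(y)\,dy,\qquad T=T_2(1-T_1)^{-1}.
$$
These three operators preserve positivity, and $T_1+T_2=m\E\pi_{V(S)}$.

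In Steps 1--3 we take a small $\eps$ and $E\in[\eps/2,2\eps]$. Let $\chi$ be a smooth cutoff that equals 1 for $|y|\le\eps^{-1/4}$ and vanishes for $|y|\ge2\eps^{-1/4}$. Define $T_2^\circ$ and $T^\circ$ by replacing $w_E$ with $\chi w_E$. By (2.6),
$$
\|T-T^\circ\|\le C\eps^J.
\eqno(2.8)
$$

{\it Step 1: there are two leading eigenvalues.}
Every $V$ that occurs in $T^\circ$ equals $u+u^{-1}+O(\eps^{3/4})$, so it exceeds $2.4$. Thus $\g\mapsto1/(V-\g)$ maps the closed unit disc into its interior. With $I=[-1,1]$, the operator $\pi_V$ is triangular on $L^2(I)\oplus L^2(\bR\setminus I)$. We denote diagonal blocks by superscripts $+$ and $-$.

The unitary involution $h\mapsto|\g|^{-1}h(1/\g)$ exchanges the two summands and conjugates $\pi_V$ to $\pi_V^*$. Put $P=(T^\circ)^+$. Then $(T^\circ)^-$ is unitarily equivalent to the adjoint of $(1-T_1^+)^{-1}P(1-T_1^+)$. So it is enough to study $P$.

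As $(\eps,u)\to(0,1/m)$, the operator $P$ converges in norm from $C^1(I)$ to $C(I)$. Its limit is $P_0=(m-p_1)\pi(1-p_1\pi)^{-1}$, where $\pi=\pi^+_{m+1/m}$. On $C^1(I)$ the operator $\pi$ has the simple eigenvalue $1/m$, and its spectral radius on the invariant hyperplane $\{h(1/m)=0\}$ is at most $m^{-3}$. Hence $P_0$ has the simple eigenvalue 1, and the rest of its spectrum lies in $|z|<0.3$.

After a bounded number of steps, every orbit of the maps $\g\mapsto1/(V-\g)$ that starts in $I$ stays within one per cent of $u$. The chain rule therefore gives, uniformly in the parameters,
$$
\|P^nh\|_\infty\le C2^n\|h\|_\infty,\qquad
\|P^nh\|_{C^1}\le C(0.3)^n\|h\|_{C^1}+C2^n\|h\|_\infty.
$$
Under these conditions, the Keller--Liverani theorem \cite{KL} gives uniform resolvent bounds away from the disc $|z|\le0.3$ and from the spectrum of $P_0$. It also preserves the ranks of the spectral projections there. So the resolvent of $P$ on $C^1(I)$ is uniformly bounded on
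$$
\Omega=\{z:\ |z|\ge1/2,\ |z-1|\ge1/4\},
$$
and the spectrum of $P$ in $|z-1|<1/4$ is one simple eigenvalue $\lambda(E)$.

Write $\pi_V=\mathcal S_V\mathcal W$, where $\mathcal S_Vh(\g)=h(\g-V)$ and $\mathcal Wh(\g)=|\g|^{-1}h(-1/\g)$. Then $T_2^\circ$ is $\mathcal W$ followed by convolution with a function of $H^1$ norm $O(\eps^{-2})$. Hence $P$ maps $L^2(I)$ to $C^1(I)$ with norm $O(\eps^{-2})$, and its resolvent on $L^2(I)$ is $O(\eps^{-2})$ on $\Omega$. By triangularity, the resolvent of $T^\circ$ is $O(\eps^{-4})$ on $\Omega$, and $\lambda$ is an eigenvalue of $T^\circ$ of algebraic multiplicity two.

By (2.8), $T$ satisfies the same resolvent bound. Its spectrum outside $|z|<1/2$ consists of two eigenvalues $\lambda_+,\lambda_-$, counted with multiplicity. The contour integral over $|z-1|=1/4$ gives
$$
\tau_k(E):=\lambda_+^k+\lambda_-^k=2\lambda(E)^k+O(\eps^{J-8}),\qquad k=1,2.
\eqno(2.9)
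$$

{\it Step 2: derivatives of $\lambda$.}
The operator $P$ also acts on the disc algebra, where $V\mapsto\pi_V^+$ is analytic in norm. There $\lambda$ is given by ordinary perturbation theory of a simple eigenvalue. Since $|y|\le2\eps^{-1/4}$ on the support of $\chi$,
$$
\lambda=\lambda_0+O(\eps^{3/4}),\quad\lambda''=O(\eps^{-1/2}),\quad\lambda'''=O(\eps^{-1}),
\qquad\lambda_0=1+\frac{mu-1}{1-p_1u}.
$$

To find $\lambda'$, note that $\int(1-\chi)w_E$ is $O(\eps^J)$ and has a bounded second derivative. Hence $\partial_E\int\chi w_E=O(\eps)$, and
$$
\partial_E(T_2^\circ)^+=-\,\partial_V\pi_V^+\big|_{V=u+1/u}\int(u^{-1}+uy)\chi w_E\,dy+O(\eps^{1/2}).
$$
Moreover
$$
\int y\chi w_E\,dy=\int y\chi w_0\,dy+O(\eps^{3/4})=\frac{f''(1)}{1-mu^2}+o(1).
$$
The leading eigenvalue of $\pi_V^+$ is the smaller root of $\g+\g^{-1}=V$. Its derivative at $V=u+u^{-1}$ is $-u^2/(1-u^2)$. Adding the contribution of $T_1$, we get, as $(\eps,u)\to(0,1/m)$,
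$$
\lambda'\to\frac{c_*}{1-p_1/m},\qquad c_*=\frac{m^2+f''(1)/(m-1)}{m^2-1}.
\eqno(2.10)
$$

{\it Step 3: a polynomial bound on derivatives.} We show that
$$
\|\tau_k\|_{C^3[\eps/2,2\eps]}\le C\eps^{-100}.
\eqno(2.11)
$$
Write $T=\mathcal CQ$, where
$$
\mathcal C=\int\mathcal S_{V(y)}w_E(y)\,dy,\qquad Q=\sum_{l\ge0}p_1^l\,\mathcal W\pi_{V(0)}^l.
$$
Put $B=(1-\partial_\g^2)^2$, so that $BTB^{-1}=(B\mathcal CB)(B^{-1}QB^{-1})$.

The first factor is a Fourier multiplier. For $\xi\ge0$ its symbol is
$$
(1+\xi^2)^4e^{-i\xi(u+1/u)}e^{it}\big(f'(\zeta_\omega(u^2t))-p_1\big),\qquad t=E\xi/u,
$$
and for $\xi<0$ it is obtained by conjugation. By Lemma 1(c), its $E$-derivatives of order at most four are $O(\eps^{-12})$.

The second factor does not depend on $E$ when $p_1=0$. In general, let $b_l$ be the $l$-th iterate of $0$ under $\g\mapsto1/(V(0)-\g)$, and put $c_l=(b_1\cdots b_l)^2\le1$. Composing the M\"obius maps gives
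$$
\mathcal W\pi_{V(0)}^l=\mathcal S_{-b_l}\mathcal W\mathcal D_{c_l}\mathcal S_{-b_l},\qquad
\mathcal D_ch(\g)=\sqrt c\,h(c\g).
$$
By Cauchy's estimates, the $E$-derivatives of $b_l$ and $\log c_l$ are $O(1+l)$. Let $\mathcal N=\g\partial_\g+1/2$ be the generator of dilations. Translations commute with $B$, so it suffices to bound
$$
B^{-1}\partial^i\,\mathcal W\mathcal D_c\mathcal N^j\,\partial^kB^{-1},\qquad i+j+k\le4,\quad0<c\le1.
$$
Take $\vartheta\in C_c^\infty(\bR)$ equal to 1 near $0$. Then
$$
\mathcal W\mathcal D_c\mathcal N^j=\mathcal W\mathcal D_c\mathcal N^j\vartheta+(-\mathcal N)^j\vartheta_c\mathcal W\mathcal D_c,
\qquad\vartheta_c(\g)=1-\vartheta(-c/\g).
$$
The functions $\vartheta_c$ are bounded and supported in a fixed compact set. Hence $\mathcal N^j\vartheta\partial^kB^{-1}$ and $B^{-1}\partial^i\mathcal N^j\vartheta_c$ are uniformly bounded. Summing over $l$, we find that the second factor has four bounded weak derivatives.

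Thus $BTB^{-1}$ is $C^3$ in operator norm, with bounds $O(\eps^{-12})$. Since $\|BT\|=O(\eps^{-4})$, it has the same non-zero eigenvalues as $T$, and its resolvent is $O(\eps^{-8})$ on $\Omega$. Now $\tau_k$ is the trace of the rank two operator
$$
\frac1{2\pi i}\oint_{|z-1|=1/4}z^k(z-BTB^{-1})^{-1}dz.
$$
The $j$-th derivative of this operator is a limit of finite differences, so its rank is at most $2j+2$. Its norm is $O(\eps^{-100})$ for $j\le3$. This proves (2.11).

\smallskip
{\it Step 4: a single crossing.}
Interpolate between (2.9) and (2.11), using finite differences of step $\eps^{110}$. This shows that $\tau_k-2\lambda^k$ is $O(\eps^{10})$ in $C^2$. Put
$$
\bar\lambda=\tfrac12(\lambda_++\lambda_-),\qquad d=\tfrac14(\lambda_+-\lambda_-)^2=\tfrac12\tau_2-\bar\lambda^2.
$$
These functions do not depend on the cutoff. On $(0,E_0)$ they satisfy
$$
\bar\lambda(0+)=\lambda_0,\quad\bar\lambda'=\frac{c_*+o(1)}{1-p_1/m},\quad
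\bar\lambda''=O(E^{-1/2}),\quad|d|+|d''|=O(E^8),
$$
where $o(1)$ refers to $(E,u)\to(0,1/m)$.

The spectral radius $\Lambda$ of the positive operator $T$ belongs to its spectrum. So both eigenvalues are real, $d\ge0$, and $\Lambda=\bar\lambda+\sqrt d$. If $u\ge1/m$, then $\Lambda>1$ on $(0,E_0)$, and we put $E_c=0$.

Let $u<1/m$, with $\delta$ small compared to $E_0$. Then $\bar\lambda=1$ at a unique point $E_*=(1-mu)/(c_*+o(1))$, and $\Lambda>1$ to the right of it. To the left of $E_*$, the sign of $1-\Lambda$ is that of
$$
F=(1-\lambda_+)(1-\lambda_-)=(1-\bar\lambda)^2-d.
$$
On $(0,E_*/2]$ we have $1-\bar\lambda\ge cE_*$, so $F>0$. On $[E_*/2,E_*]$,
$$
F''=2(\bar\lambda')^2-2(1-\bar\lambda)\bar\lambda''-d''=2(\bar\lambda')^2+O(E_*^{1/2})>0.
$$
Also $F(E_*)\le0$. Let $E_c$ be the first zero of $F$. Strict convexity gives $F<0$ on $(E_c,E_*)$. Therefore $\Lambda<1$ on $(0,E_c)$ and $\Lambda>1$ on $(E_c,E_0)\setminus\{E_*\}$. Finally $E_*-E_c\le C\sqrt{d(E_c)}=O(E_*^4)$, which gives (2.1).

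\smallskip
{\it Step 5: from $\Lambda$ to $a_n$.}
Let $h_0$ be the unit vector of $L^2(\bR)$ proportional to $(1+\g^2)^{-1/2}$. Then
$$
\langle(T_1+T_2)^nh_0,h_0\rangle=m^n\,\E\,\Xi(M_n),
$$
where $\Xi(M)$ is the average of $\|Me\|^{-1}$ over unit vectors $e\in\bR^2$. For $\det M=1$ we have
$$
\|M\|^{-1}\le\Xi(M)\le C(1+\log\|M\|)\,\|M\|^{-1}.
$$
For $\beta$ near 1 put $T(\beta)=\beta T_2(1-\beta T_1)^{-1}$. Regrouping non-negative terms gives
$$
\sum_n\beta^nm^n\,\E\,\Xi(M_n)=\sum_k\big\langle(1-\beta T_1)^{-1}T(\beta)^kh_0,h_0\big\rangle.
\eqno(2.12)
$$
If $\Lambda<1$, the right side is finite for some $\beta>1$. Then $a_n$ decays exponentially.

Let $\Lambda>1$, and suppose that $a_n$ is bounded. Splitting the expectation at $\|M_n\|=m^{3n}$ gives $m^n\E\,\Xi(M_n)=O(n)$. So (2.12) is finite for $\beta<1$. By positivity, $\langle T(\beta)^kh_1,h_2\rangle$ is then bounded in $k$ whenever $|h_1|$ and $|h_2|$ are dominated by multiples of $h_0$. Such functions are dense. For $\beta$ near 1, however, the spectrum of $T(\beta)$ in $|z|>1$ consists of one or two eigenvalues. The matrix elements of their Riesz projections would vanish on a dense set, which is impossible. $\Box$

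\subsection{The Green function on the two sides of $E_c$}

In this subsection $E$ is fixed, and constants may depend on it. We use the many-to-one formula. It says that the expected sum over descending paths of length $n$ is $m^n$ times an expectation for one path. Each of the first $n$ vertices of that path carries an independent number $N^*$ of independent side branches.

The next lemma is a fractional moment estimate in the sense of \cite{AM}.

\medskip
{\bf Lemma 4.} {\it Let $E\in(0,E_c)$ be generic. Almost surely, the sum of $|(H_v-E-i0)^{-1}(v,v')|$ over the descendants $v'$ at distance $n$ from $v$ decays exponentially in $n$.}

\medskip
{\it Proof.} By passing to the first branching descendant, we may assume that $v$ has at least two children. By (2.3) and (2.7), we have to estimate $1/\mathcal P$, where
$$
\mathcal P=(V_0,\,-1)\,R_{V_1}\cdots R_{V_{n-1}}\binom{1/\g_n}1.
$$
At this stage the independent variables $V_0,\dots,V_{n-1},1/\g_n$ are boundary values in the closed lower half-plane.

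The polynomial $\mathcal P$ is the determinant of a Jacobi matrix with these diagonal entries. As a function of any one of them, it is constant or has its root in the closed upper half-plane. For such a root $a$ we have $\E_{\mathsf C}\log|\tilde V-a|=\log|V-a|$. By Jensen's inequality, replacing each entry $V$ by $\tilde V$ can only increase $\E|\mathcal P|^{-\theta}$, for $0<\theta<1$. After this replacement, the middle product has the law of $M_{n-1}$.

The first and last entries now have densities bounded by $C/(1+|y|)$. For the first entry this uses that $v$ has a side branch. Any variable $Z$ with such a density satisfies
$$
\E|aZ+b|^{-\theta}\le C_\theta(a^2+b^2)^{-\theta/2},\qquad a,b\in\bR.
$$
We apply this at both ends and then use Jensen's inequality:
$$
m^n\E|\mathcal P|^{-\theta}\le Cm^n\,\E\|M_{n-1}\|^{-\theta}\le Cm^{n(1-\theta)}a_{n-1}^\theta.
$$
By Lemma 3, this decays exponentially when $\theta$ is close to 1. The claim follows from $(\sum|y_i|)^\theta\le\sum|y_i|^\theta$ and the Borel--Cantelli lemma. $\Box$

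\medskip
Delocalization comes from the rare resonances discovered by Aizenman and Warzel \cite{AW}. We use them through a first moment bound for the linearized recursion of \cite{AAT}.

\medskip
{\bf Lemma 5.} {\it If $E\in(0,E_0)$ is generic and $a_n(E)$ is unbounded, then $\Im\G_v(E+i0)>0$ almost surely.}

\medskip
{\it Proof.} By (2.2), the probability that $\Im\G_v(E+i0)=0$ is a fixed point of $f$, so it is 0 or 1. Suppose that it is 1. Then $x(E+i0)$ has the law of the real solution of Lemma 1.

Let $q_\eta>0$ be a median of $\Im\G_v(E+i\eta)$. Along a sequence $\eta\to0$, the pair $(\G_v,\Im\G_v/q_\eta)$ converges in law to a pair $(\G,Y)$ with $Y\in[0,\infty]$, and $\eta/q_\eta\to\eta_0\in[0,\infty]$. Both $\P(Y\le1)$ and $\P(Y\ge1)$ are at least $1/2$. Jointly with the recursion for $\G$, the limit satisfies
$$
Y=\G^2\Big(\eta_0+u^2\sum_iY_i\Big).
$$
It follows that $\eta_0<\infty$. Also $\P(Y<\infty)$ is a positive fixed point of $f$, so $Y$ is finite almost surely.

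Run this recursion on a tree of depth $n$ with independent copies of $(\G,Y)$ on the last generation. Along a path, $Y_k=\g_k^2(\iota_k+Y_{k+1})$. Here $\iota_k\in[0,\infty)$ collects $\eta_0/u^2$ and the side branches. Under the many-to-one formula, the pairs $(V_k,\iota_k)$ are i.i.d.\ and independent of $(\g_n,Y_n)$.

Each vertex of generation $n$ contributes $(\g_0\cdots\g_{n-1})^2Y_n$ to $Y_0$. The corresponding fractions of $Y_0$ add up to at most 1. Therefore
$$
m^n\,\E\left[\frac{Y_n\,\mathbf 1_{\{Y_n\ge1\}}}{Y_n+\sum_{k<n}\iota_k(\g_{k+1}\cdots\g_{n-1})^{-2}}\right]\le1.
\eqno(2.13)
$$
By (2.7), $(\g_k\cdots\g_{n-1})^{-1}$ is the first coordinate of $\xi_k=R_{V_k}\cdots R_{V_{n-1}}(1,\g_n)^{\mathsf T}$. We shall contradict (2.13) by keeping the vectors $\xi_k$ small.

First, three steps suffice to randomize a direction. There are $b\geq1$ and $c>0$ such that, for every unit vector $e$, the law of the direction of $M_3e$ on the event $\|M_3\|\le b$ dominates $c$ times the uniform law on the projective line. To see this, use the maps $\g\mapsto1/(V-\g)$. The first step can make $\g$ finite. The second reaches any non-zero point of $\bR\cup\{\infty\}$, with non-zero derivative in $V$. The third reaches any prescribed point from some non-zero one. Since $w_E$ is positive and continuous, compactness gives the claim.

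Second, let $\det M=1$ and let $e$ be uniform. Then $\P(\|Me\|\le2)\ge c\|M\|^{-1}$, as one sees by looking near the contracted direction. Together these facts give
$$
\P\big(\|M_{L+3}e\|\le2b\big)\ge c_1a_Lm^{-L}
$$
for every unit vector $e$, with $c_1$ independent of $L$. For a large $R=R(L)$, we can also require $|V_k|,\iota_k\le R$ at these $L+3$ sites and retain half of this lower bound.

Take $n=j(L+3)$. Require $Y_n\ge1$ and $|\g_n|\le R$, and impose the preceding event on the $j$ blocks in turn. Then $\|\xi_k\|\le C_L(2b)^j$ for all $k$, and (2.13) yields
$$
\frac{c_L}n\left(\frac{c_1a_L}{8b^2}\right)^j\le1\qquad\hbox{for all }j.
$$
This is false once $L$ is chosen with $a_L>8b^2/c_1$. $\Box$

\subsection{End of the proof of Theorem 1}

Lemmas 4 and 5 concern almost every energy. To pass to spectral measures we follow Simon and Wolff \cite{SW}, but we average over a whole branch in place of a potential.

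Let $v$ have at least two children $v_1,v_2$. We have
$$
(H-z)^{-1}(v,v)=\frac1{h(z)-u^2\G_{v_1}(z)},
$$
where $\Im h<0$ and $h$ does not depend on the subtree at $v_1$. Average over that subtree. Replacing $x$ by $\tilde x$ does not change the average, and $\tilde x$ has a bounded density. So the averaged imaginary part is at most $C/E$ whenever $\eta/E$ is small. The conditional expectation of $\mu_v$ is therefore absolutely continuous on $(0,E_0)$. This gives:
\begin{itemize}
\item[$(*)$] If a Lebesgue null subset of $(0,E_0)$ depends measurably on the tree outside the subtree at $v_1$, then it almost surely has $\mu_v$-measure zero. The same holds with $v_2$ in place of $v_1$.
\end{itemize}

It is enough to study $\mu_v$ at such branching vertices. Indeed, the orthogonal complement of the invariant subspace generated by their vectors $\delta_v$ consists of functions supported on vertices of degree two. On that complement $H\ge(1-u)^2>E_0$.

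\smallskip
{\it Proof of (iii).} By Lemmas 3 and 5, almost surely $\Im\G_{v_2}(E+i0)>0$ for Lebesgue almost every $E\in(E_c,E_0)$. By $(*)$, this also holds for $\mu_v$-almost every such $E$. At these energies $(H-E-i\eta)^{-1}(v,v)$ stays bounded as $\eta\to0$. The singular part of $\mu_v$ is carried by the set where this quantity diverges, so it vanishes on $(E_c,E_0)$.

\smallskip
{\it Proof of (ii).} Call a component of $\bT\setminus\{v\}$ \emph{regular at $E$} if its Green function from the neighbour of $v$ has finite boundary values at $E$, with exponentially decaying sums over spheres. By Lemma 4, almost surely every component is regular at Lebesgue almost every $E\in(0,E_c)$. This includes the component containing $o$, which consists of a finite path and finitely many descending subtrees. Applying $(*)$ with $v_1$ and with $v_2$, we find that all components are regular at $\mu_v$-almost every $E\in(0,E_c)$.

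On a regular component with operator $H'$ and root $v'$, the boundary value is an $\ell^2$ solution of $(H'-E)\psi=\delta_{v'}$. By essential self-adjointness it lies in the domain of $H'$. So the spectral measure of $H'$ at $v'$ integrates $(\lambda-E)^{-2}$. Consequently
$$
1/(H-E-i\eta)^{-1}(v,v)=\alpha-i\eta\beta+o(\eta),\qquad\alpha\in\bR,\quad1\le\beta<\infty.
$$
At $\mu_v$-almost every $E$, the imaginary part of the Green function does not tend to zero. This forces $\alpha=0$, and then $\mu_v(\{E\})=1/\beta>0$. So $\mu_v$ is pure point on $(0,E_c)$.

The projection of $\delta_v$ on the eigenspace at $E$ is the limit of $-i\eta(H-E-i\eta)^{-1}\delta_v$. On each component it is a multiple of the Green function of that component. It therefore has the stated decay.

\smallskip
{\it Proof of (i).} By Lemma 1, $\pi^{-1}\E\Im(H-E-i\eta)^{-1}(o,o)$ converges locally uniformly on $(0,E_0)$. Its limit is the density at $0$ of
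$$
1-u^2-E-u^2E\sum_{i\le\deg o}\tilde x_i.
$$
This is continuous in $E$, and it is positive by Lemma 2.

The same argument applies to $H_v$. So for $E\in(0,E_0)$ and $\eps>0$, some finite initial pattern of a subtree has positive probability and carries a finitely supported unit vector $\psi$ with $\|(H_v-E)\psi\|<\eps$. Almost surely, some vertex of $\bT$ has two children with this pattern. In the difference of the two copies of $\psi$, the terms at the parent cancel. This difference is an approximate eigenvector of $H$, so $E$ belongs to the spectrum. Taking rational $E$ and closing up gives $[0,E_0]$. Theorem 1 is proved. $\Box$

\section{Consequences for the IZF and for finite graphs}

Consider the 2-core of $G(n,\rho/n)$, which has the same zeta function as the whole graph. Let $q\in(0,1)$ solve $q=e^{-\rho(1-q)}$. The limiting offspring law is Poisson with parameter $\rho(1-q)$, conditioned to be positive. Therefore
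$$
m=\rho,\qquad p_1=\rho q,\qquad f''(1)=\rho^2(1-q).
$$
Since $q\sim e^{-\rho}$, conditions (1.3) and (1.4) hold for large $\rho$. Formula (2.1) becomes
$$
E_c(u)\sim\frac{(\rho-1)(\rho^2-1)}{\rho^2(\rho-q)}\,(1-\rho u),\qquad u\uparrow1/\rho.
\eqno(3.1)
$$

The radius of convergence of (1.1) is the reciprocal of the largest non-backtracking eigenvalue. It tends to $1/\rho$ in probability \cite{BLM}. Thus, for large $\rho$ and $u$ near $1/\rho$, the bottom of the spectrum of $H(u)$ is localized exactly when $u$ lies inside the limiting disc of convergence of the Euler product. The localized band closes linearly as $u$ reaches the pole. By Theorem 1(i), the limiting eigenvalue density stays continuous and positive through the mobility edge.

The transition can be stated for finite matrices as follows.

\medskip
{\bf Theorem 2.} {\it In the setting of Theorem 1, let $G_n$ be random finite graphs that converge locally in law to $\bT$ when rooted at a uniform vertex $o_n$. Put $H_n=H_{G_n}(u)$. Let $h\ge0$ be continuous with compact support in $(0,E_0)$. Then the limit
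$$
\lim_{\tau\to\infty}\ \lim_{n\to\infty}\ \frac1\tau\int_0^\tau
\E\,\big|\langle\delta_{o_n},e^{-itH_n}h(H_n)\delta_{o_n}\rangle\big|^2dt
\eqno(3.2)
$$
exists. It is zero if and only if $h$ vanishes on $(0,E_c)$. In that case, for any orthonormal eigenbasis $(\lambda_j,\psi_j)$ of $H_n$,
$$
\lim_{n\to\infty}\E\,\frac1{|V(G_n)|}\sum_jh(\lambda_j)^2\sum_v|\psi_j(v)|^4=0.
\eqno(3.3)
$$}

{\it Proof.} Couple the graphs so that every ball around $o_n$ eventually agrees with the corresponding ball of $\bT$. By essential self-adjointness, the spectral measures $\mu_{o_n}$ then converge weakly to $\mu_o$. By Wiener's theorem, (3.2) equals
$$
\E\sum_\lambda h(\lambda)^2\mu_o(\{\lambda\})^2.
$$
By Theorem 1, this is positive exactly when $h$ does not vanish identically on $(0,E_c)$.

The expectation in (3.3) is at most the expected mass that $(h\mu_{o_n})\otimes(h\mu_{o_n})$ gives to the diagonal. The diagonal is closed, so the upper limit of this mass is at most the value of (3.2). $\Box$

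\medskip
Our localization statements concern the infinite tree and the order of limits in (3.2). We do not prove that individual eigenvectors of $H_n$ below $E_c$ are localized. Graphs with leaves, including $G(n,\rho/n)$ before passing to its 2-core, are also not covered. Their finite pendant trees put atoms in the law of the Green function, and Lemma 1 fails for them.

\end{document}
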